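# What PANDA-Graphical Ridge Computes with Finitely Many Noise Rows: A Closed-Form Limit, and Exponential Divergence for Singular Data

Claude

*Autonomous unpublished manuscript*

## Abstract

PANDA-graphical ridge estimates a precision matrix by repeatedly appending $n_e$ noise rows to the data and inverting the augmented covariance matrix. Its justification concerns the expected loss in one iteration. We determine the long-run behavior of the iteration itself, for every admissible $n_e$. When the sample covariance matrix is nonsingular, the averaged iterates converge to a nonlinear shrinkage estimator that always shrinks less than the graphical ridge. We give this estimator in closed form, with an error of order $\log n_e/n_e$ that is uniform in the dimension. When the sample covariance matrix has $k\ge1$ zero eigenvalues, the iteration has no stationary distribution. For $k\ge2$, its condition number grows exponentially, almost surely, however large $n_e$ is. We bound the growth rate explicitly and show that it is asymptotic to $(k-1)/n_e$.

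**keywords**: noise augmentation, graphical ridge, Gibbs sampler, nonlinear shrinkage, Lyapunov exponent

## 1 Introduction

### 1.1 Noise Augmentation

Li, Liu and Liu (2018) introduced AdaPtive Noise Augmentation (PANDA) to regularize graphical models. One variant, PANDA-graphical ridge (their Section 2.2.4), draws noise rows whose *covariance* matrix is proportional to the current estimate of the *precision* matrix. They show that the expected augmented loss carries a ridge penalty, and that the loss concentrates as the amount of noise grows.

In use, $n_e$ is fixed and each estimate determines the distribution of the next noise sample. The estimates form a Markov chain, and the results above do not say where it goes. We ask whether this chain settles down and, if so, which estimator it computes.

Related analyses treat other schemes. Morisset, Hardy and Durmus (2025) study precision estimation after one round of augmentation. Turgeman and Tirer (2026) study repeated Gaussian estimation from synthetic data drawn from the fitted distribution. Del Moral, Nasri and Rémillard (2026) prove stability of the Wishart recursions in ensemble Kalman filters.

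### 1.2 Graphical Ridge and Random Continued Fractions

For a sample covariance matrix $S$, the graphical ridge minimizes $-\log|\Omega|+\operatorname{tr}(S\Omega)+\frac\lambda2\|\Omega\|_F^2$ (van Wieringen and Peeters, 2016; Kuismin et al., 2017). It exists for every $S\succeq0$, solves $\Omega=(S+\lambda\Omega)^{-1}$, and maps each eigenvalue $s$ of $S$ to
$$\omega_\lambda(s)=\frac{2}{s+\sqrt{s^2+4\lambda}}.$$
PANDA replaces $\lambda\Omega$ in the fixed-point equation by a Wishart matrix with that mean.

In dimension one, the result is the random continued fraction solved by Dyson (1953); see Forrester (2021). Three matrix results are close to ours.

- Kołodziejek and Piliszek (2018, Section 6) record a joint density with Wishart conditionals and matrix Kummer marginals. For $S$ a positive multiple of the identity and $n_e\ge p$, it is the density in Proposition 1 below.
- Chekhov and Palamarchuk (1998) solve a Hermitian two-logarithm matrix model in a formal large-dimension expansion. Their square-root solution is an analogue of Eqn (4) below, without an error bound.
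- Grabsch and Texier (2016) find the stationary law of a continuous-time matrix Riccati equation. They also compute Lyapunov exponents in the counterpart of $S=0$, where the calculation of Newman (1986) applies.

To our knowledge, neither a non-asymptotic formula for the mean nor the behavior for singular nonzero $S$ has been established. The latter is the case $n<p$.

### 1.3 Our Contributions

1. For nonsingular $S$, we represent the long-run estimate exactly and show that it lies strictly between the graphical ridge and the maximum likelihood estimate (Theorem 1).
2. We give a closed form with explicit error bounds that hold in every dimension (Theorem 2). It identifies how many noise rows are needed (Corollary 1).
3. For singular $S$, we prove divergence, bound its exponential rate, and determine all the Lyapunov exponents asymptotically (Theorem 3).

Section 2 fixes the algorithm and Section 3 identifies it as a Gibbs sampler. Section 4 states the results, Section 5 evaluates them in two examples, and Section 6 discusses their scope. The proofs are in the Appendix.

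## 2 Methodology

Let $\mathbf x$ be a fixed $n\times p$ data matrix and $S=n^{-1}\mathbf x^T\mathbf x$. Let $s_1\ge\dots\ge s_p$ be the eigenvalues of $S$, of which $k$ are zero. The algorithm is orthogonally equivariant, so we take $S$ diagonal. Write
$$N=n_e\ge\max(k,1),\qquad \beta=N/(2\lambda).$$
The condition $N\ge k$ is what makes the augmented covariance matrix invertible. We use $|\cdot|$ for the determinant of a matrix or the length of a vector, and $\|\cdot\|$ for the operator norm.

**Algorithm 1** (PANDA-graphical ridge; Li, Liu and Liu, 2018)

1. **Input**: $S$, $\lambda>0$, $N$, and any $\Omega_0\succ0$.
2. **For** $t=0,1,\dots$
   - a) Draw the $N$ rows of $\mathbf e$ independently from $\mathcal N_p(0,\lambda\Omega_t)$, and put $A_{t+1}=\mathbf e/\sqrt N$.
   - b) Put $\Omega_{t+1}=(S+A_{t+1}^TA_{t+1})^{-1}$.
3. **Output**: a late iterate, or an average of iterates.

The matrix inverted in b) is the uncentered sample covariance of the rescaled augmented data in the original description.

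## 3 Gibbs Sampler Interpretation of PANDA

Let $P(A,dB)$ be the transition kernel of $(A_t)$, and define
$$\Pi(dA)=|S+A^TA|^{-N/2}\exp\{-\beta\operatorname{tr}(ASA^T)\}\,dA .$$

**Proposition 1 (reversibility).** *The measure $\Pi(dA)P(A,dB)$ is proportional to*
$$\exp\left\{-\beta\left[\operatorname{tr}(ASA^T)+\operatorname{tr}(BSB^T)+\|BA^T\|_F^2\right]\right\}dA\,dB. \tag{1}$$
*In particular, $P$ is reversible with respect to $\Pi$.*

This holds because, given $A$, the rows of $B$ are independent Gaussian vectors with precision $2\beta(S+A^TA)$. Algorithm 1 is thus the two-block Gibbs sampler for Eqn (1). We will see that this target is proper exactly when $k=0$.

## 4 Theoretical Properties of PANDA-Graphical Ridge

### 4.1 The long-run estimate for nonsingular $S$

Let $T$ be an $N\times N$ random matrix with density proportional to
$$\exp\{-\beta\operatorname{tr}(TT^T)\}\prod_{i=1}^p|s_i^2I+TT^T|^{-1/2},$$
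and let $\mu$ be the expected empirical eigenvalue distribution of $TT^T$.

**Theorem 1 (exact limit).** *Let $S\succ0$. The law of $A_t$ converges geometrically in total variation to the normalization of $\Pi$. Almost surely,*
$$\frac1r\sum_{t=1}^r\Omega_t\longrightarrow\bar\Omega=\int S(S^2+yI)^{-1}\mu(dy). \tag{2}$$
*The eigenvalues $\bar\omega_i$ of $\bar\Omega$ satisfy $\omega_\lambda(s_i)<\bar\omega_i<1/s_i$.*

The proof is in Appendix A. To make $\bar\Omega$ explicit, let $b\in(0,4\lambda)$ be the unique solution of
$$\frac b{4\lambda}+\frac1{2N}\sum_{j=1}^p\left(1-\frac{s_j}{\sqrt{s_j^2+b}}\right)=1. \tag{3}$$
It exists because the left side increases from $0$ to a value above $1$. Put $r_i=\sqrt{s_i^2+b}$ and
$$\omega_i^*=\frac{r_i-s_i}{2\lambda}+\frac b{2N}\sum_{j=1}^p\frac1{r_j(s_jr_i+s_ir_j)}. \tag{4}$$

**Theorem 2 (closed form).** *Let $\epsilon_N=(\log N+4)/(2N)$. For all $p,N\ge1$, $\lambda>0$, $S\succ0$ and every $i$,*
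$$s_i\,|\bar\omega_i-\omega_i^*|\le\min\left\{\sqrt{\epsilon_N},\ \frac{5\lambda}{s_ir_i}\,\epsilon_N\right\}.$$

The first bound is free of $p$, $\lambda$ and $S$. The second is $O(\log N/N)$ whenever $s_i^2/\lambda$ is bounded below, whatever the other eigenvalues are.

The distance to the graphical ridge is governed by the effective number of penalized directions,
$$d=\sum_{j=1}^p\frac{\lambda}{\lambda+s_j^2}.$$

**Corollary 1 (required number of noise rows).** *Let $S\succ0$ and $\lambda'=\lambda/(1+d/(4N))$. Then*
$$\omega_{\lambda'}(s_i)\le\omega_i^*\le\omega_\lambda(s_i)+\frac{2d}{Ns_i}.$$
*Consider a sequence of problems with $N\to\infty$, and indices $i$ with $s_i^2/\lambda$ bounded away from $0$ and $\infty$. Then $\bar\omega_i/\omega_\lambda(s_i)\to1$ if and only if $d/N\to0$. If $d/N\to\infty$, then $s_i\bar\omega_i\to1$, so the regularization vanishes.*

Theorem 2 and Corollary 1 are proved in Appendix B.

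### 4.2 Divergence for singular $S$

Let $V_t$ be the $k\times k$ diagonal block of $\Omega_t$ on the null space of $S$. For $V\succ0$, let $v(V)$ be the vector of logarithms of its eigenvalues, in decreasing order. With $\psi$ the digamma function, define for $j=1,\dots,k$
$$\rho_j=\frac{k+1-2j}2,\qquad \gamma_j^0=\frac12\left[\psi\Big(\frac{N-j+1}2\Big)-\psi\Big(\frac{N-k+j}2\Big)\right],$$
and put
$$\tau=\sum_{s_i>0}\frac{\lambda}{s_i^2},\qquad N_*=\left\{(\sqrt N+\sqrt k)^2+1\right\}\left(1+\frac{3\tau}N\right).$$

**Theorem 3 (divergence and its rate).** *Let $k\ge1$, and start from any $\Omega_0\succ0$.*

*1) For every compact set $\mathcal K$ of positive definite matrices, $\Pr(\Omega_t\in\mathcal K)\to0$. Moreover, $\|r^{-1}\sum_{t\le r}\Omega_t\|\to\infty$ in probability.*

*2) There is a deterministic vector $\gamma$, independent of $\Omega_0$ and satisfying $\gamma_j=-\gamma_{k+1-j}$, such that almost surely*
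$$t^{-1}v(V_t)\to\gamma,\qquad t^{-1}\log\|\Omega_t\|\to\gamma_1,\qquad t^{-1}\log\|\Omega_t^{-1}\|\to\gamma_1 .$$

*3) The exponents satisfy*
$$\frac{k(k^2-1)}{12N_*}\le\langle\rho,\gamma\rangle\le\langle\rho,\gamma^0\rangle .$$
*In particular, $\gamma_1\ge k/(4N_*)>0$ whenever $k\ge2$.*

*4) If $k$ is fixed, $N\to\infty$ and $\tau/N\to0$, then $N\gamma_j\to\rho_j$ for every $j$.*

The proof is in Appendix C. For $k=1$, part 2 gives $\gamma_1=0$, so the divergence is subexponential. For $k\ge2$, the condition number of $\Omega_t$ is $\exp\{2\gamma_1t+o(t)\}$, and $2\gamma_1\sim(k-1)/N$ in the regime of part 4.

**Remark 1 (source of the divergence).** Replace $A_{t+1}^TA_{t+1}$ by its conditional mean and start from a block-diagonal $\Omega_0$. Then $V_{t+1}=(\lambda V_t)^{-1}$, which is periodic and bounded. The exponential growth is therefore caused by the noise. Eqn (1) has a $GL_k$ symmetry, and the chain drifts along its orbits.

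**Remark 2 (relation to the original theory).** Theorem 1 of Li, Liu and Liu (2018) concerns the augmented loss as the amount of noise grows. Our results take $t\to\infty$ at fixed $n_e$. Concentration of each loss does not control this limit.

## 5 Examples

Both examples are evaluations of the formulas above.

Take $S=I$, $\lambda=1$ and $p=n_e$. Eqn (3) gives $b=3$, and Eqn (4) gives $\omega_i^*=11/16=0.6875$, with $|\bar\omega_i-\omega_i^*|\le2.5\,\epsilon_N$. The graphical ridge value is $0.618$. The gap persists as $p=n_e\to\infty$.

Next take $p=200$, $\operatorname{rank}S=100$, $n_e=2000$ and $\tau\le100$. Then $N_*\le3445$ and $2\gamma_1\ge0.0145$. In the long run, the condition number gains a factor of ten at least every 160 iterations on average.

## 6 Discussion

Algorithm 1 is a good approximation to the graphical ridge when $S\succ0$ and $n_e$ is large compared with $d$. With fewer noise rows it computes a different estimator, described by Eqns (3) and (4). When $n<p$, the graphical ridge exists but no finite $n_e$ stabilizes the iteration.

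We have analyzed the update as it is specified for the graphical ridge, in which the latest estimate generates the next noise sample. Other PANDA variants feed back a moving average of estimates, and our results do not cover that modification. We also do not determine $\gamma$ exactly at finite $N$, or whether the logarithm in Theorem 2 is necessary.

# Appendix

## A Proof of Theorem 1

Since $(S+A^TA)^{-1}\preceq S^{-1}$, we have $\mathrm E(\|B\|_F^2\mid A)\le\lambda\operatorname{tr}S^{-1}$. From every state, the chain therefore enters a fixed ball with probability at least $1/2$. The transition density between points of that ball is bounded below, so $P^2$ satisfies Doeblin's condition. The measure $\Pi$ is finite and invariant. Geometric convergence follows, as does almost sure convergence of the averages to the stationary mean $\bar\Omega$.

Gaussian integration over $N\times N$ matrices gives
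$$|S+A^TA|^{-N/2}\propto|I_N+AS^{-1}A^T|^{-N/2}\propto\int e^{-\beta\operatorname{tr}\{T^T(I+AS^{-1}A^T)T\}}dT .$$
Thus the stationary law of $A$ is a marginal of a joint law of $(A,T)$. Given $T$, the columns of $A$ are independent, and the $i$th has distribution $\mathcal N\big(0,\frac\lambda Ns_i(s_i^2I+TT^T)^{-1}\big)$. Integrating them out gives the density of $T$ in Section 4.1. Hence
$$\mathrm E(A^TA)=\lambda\int S(S^2+yI)^{-1}\mu(dy).$$
Stationarity also gives $\mathrm E(A^TA)=\lambda\bar\Omega$. This proves Eqn (2) and $\bar\omega_i<1/s_i$.

Finally, $\Omega_{ii}\ge1/(\Omega^{-1})_{ii}$, and $(\Omega^{-1})_{ii}$ is nonconstant with mean $s_i+\lambda\bar\omega_i$. Jensen's inequality gives $\bar\omega_i(s_i+\lambda\bar\omega_i)>1$, which is equivalent to $\bar\omega_i>\omega_\lambda(s_i)$. ∎

## B Proofs of Theorem 2 and Corollary 1

Put $x_i=s_i^2$, $c_i=s_i/r_i$, and
$$Q(y)=\frac y\lambda+\frac1N\sum_i\log(x_i+y),\qquad h(y)=\frac1\lambda+\frac1N\sum_i\frac{c_i}{x_i+y}.$$
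The eigenvalues $y_1,\dots,y_N$ of $TT^T$ have density proportional to
$$\prod_{a<a'}|y_a-y_{a'}|\prod_ay_a^{-1/2}e^{-NQ(y_a)/2}. \tag{B.1}$$
Let $L$ be their empirical distribution. Define $q(x)=\int\frac x{x+y}L(dy)$ and $\bar q=\mathrm Eq$. By Theorem 1, $\bar q(x_i)=s_i\bar\omega_i$.

### B.1 The equilibrium measure

On $\mathbb C\setminus[0,b]$, let
$$G(z)=\tfrac12\left\{Q'(z)-\sqrt{1-b/z}\;h(z)\right\},$$
with the root tending to $1$ at infinity. The poles at $-x_i$ cancel, $G(z)=O(|z|^{-1/2})$ near $0$, and Eqn (3) says that $zG(z)\to1$ at infinity. By Stieltjes inversion, $G(z)=\int\mu^*(dy)/(z-y)$ for the probability measure
$$\mu^*(dy)=\frac1{2\pi}\sqrt{\frac{b-y}y}\,h(y)\,dy,\qquad 0<y<b .$$
We have $Q'=2\operatorname{Re}G$ on $(0,b)$ and $Q'>2G$ on $(b,\infty)$. Therefore, for a suitable constant,
$$\zeta(y)=Q(y)-2\int\log|y-y'|\,\mu^*(dy')-\text{const}$$
vanishes on $(0,b]$ and is nonnegative beyond $b$.

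Put $q^*(x)=\int\frac x{x+y}\mu^*(dy)=-xG(-x)$. Then
$$2q^*(x)+xQ'(-x)=x\sqrt{1+b/x}\;h(-x). \tag{B.2}$$
Substituting $x=s^2$, using $s_j^2(s^2+b)-s^2r_j^2=b(s_j^2-s^2)$, and letting $s\to s_i$ gives $q^*(x_i)=s_i\omega_i^*$.

Let $\nu$ be the image of $\mu^*$ under the logarithm. The arithmetic-geometric mean inequality gives $\sqrt{y(b-y)}\le b/2$ and
$$\frac{c_i\sqrt{y(b-y)}}{x_i+y}\le\frac{b}{2(x_i+b)}=\frac{1-c_i^2}2\le1-c_i .$$
With Eqn (3), these imply $\sqrt{y(b-y)}\,h(y)\le2$. Thus **the density of $\nu$ is at most $1/\pi$**, for every $S$.

### B.2 A concentration bound uniform in $S$

**Claim 1.** *If $\varphi\in C^1(\mathbb R)$, $\int|\varphi'|\le1$ and $|\varphi'|\le1/4$, then*
$$\mathrm E\left\{\int\varphi(\log y)\,(L-\mu^*)(dy)\right\}^2\le\epsilon_N .$$

**Proof of Claim 1.** The ordered variables $u_a=\log y_a$ have density proportional to $e^{-H}$, where
$$H(u)=\frac N2\sum_a\{Q(e^{u_a})-u_a\}+\sum_{a<a'}g(u_a-u_{a'}),\qquad g(u)=-\log|2\sinh(u/2)| .$$
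The function $H$ is convex on the chamber $u_1<\dots<u_N$. For every $u^0$ in the chamber,
$$\mathrm EH(u)\le H(u^0)+N. \tag{B.3}$$
This is a known inequality for log-concave densities (Fradelizi, 1997). To verify it, integrate $e^{-H((1-\theta)u+\theta u^0)}\ge e^{-(1-\theta)H(u)-\theta H(u^0)}$ to get $\mathrm Ee^{\theta(H(u)-H(u^0))}\le(1-\theta)^{-N}$. Then apply Jensen's inequality and let $\theta\downarrow0$.

Write $g(u)=-|u|/2+g_1(u)+g_2(u)$, where
$$g_1(u)=\sum_{l\le N}\frac{e^{-l|u|}}l,\qquad g_2(u)=\sum_{l>N}\frac{e^{-l|u|}}l .$$
The kernel $g_1$ is positive definite, and $g_1(0)\le1+\log N$. The kernel $g_2$ is nonnegative and decreasing in $|u|$, and $\int g_2\le2/N$.

Let $\sigma=\sum_a\delta_{u_a}-N\nu$ and $F(w)=\sigma(-\infty,w]$. We have
$$Q(e^u)-u=\zeta(e^u)-2(g*\nu)(u)+\text{const},\qquad \iint|u-u'|\,d\sigma\,d\sigma=-2\int F^2 .$$
Up to a constant, therefore,
$$H=\frac N2\sum_a\zeta(e^{u_a})+\frac12\int F^2+\frac12\iint g_1(u-u')\,d\sigma\,d\sigma+\sum_{a<a'}g_2(u_a-u_{a'})-N\sum_a(g_2*\nu)(u_a).$$
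By the density bound on $\nu$, this expression is at least $\frac12\int F^2-2N/\pi$.

Let $u_a^0$ be the $(a-\frac12)/N$ quantile of $\nu$, with corresponding $\sigma_0$ and $F_0$. The counting function of $u^0$ is a nearest integer to $N\nu(-\infty,w]$. So $|F_0|\le1/2$, and $|F_0|\le|F|$ pointwise for every configuration. At $u^0$:

- The $\zeta$ term vanishes, and the last term is nonpositive.
- Integration by parts gives $|g_1*\sigma_0|\le g_1(0)$. Since $\sigma_0$ has total variation $2N$, the $g_1$ term is at most $N(1+\log N)$.
- Consecutive points are at least $\pi/N$ apart, so the sum over pairs is at most $N\sum_{l\ge1}g_2(l\pi/N)\le N/\pi$.

Eqn (B.3) now yields $\frac12\mathrm E\int(F^2-F_0^2)\le N(\log N+3)$. By Cauchy–Schwarz,
$$\Big(\int\varphi\,d\sigma\Big)^2=\Big(\int\varphi'F\Big)^2\le\int|\varphi'|F^2\le\frac14\int(F^2-F_0^2)+\frac14 .$$
Taking expectations and dividing by $N^2$ proves the claim. ∎

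Apply Claim 1 to $x/(x+e^u)$ and to $xe^u/(x+e^u)^2$. For every $x>0$, we obtain
$$\mathrm E(q-q^*)^2\le\epsilon_N,\qquad \mathrm E\{x(q'-q^{*\prime})\}^2\le\epsilon_N. \tag{B.4}$$
The first inequality gives the first bound of Theorem 2.

### B.3 The second bound

We use a loop equation, as in Johansson (1998). Integrate by parts in Eqn (B.1) along the vector field with components $y_a/(x+y_a)$, which vanish at $y_a=0$. The result is
$$\mathrm Eq(x)^2-\frac xN\bar q'(x)=\int\frac{xyQ'(y)}{x+y}\mu(dy)=\frac x\lambda\{1-\bar q(x)\}+\frac xN\sum_i\frac{\bar q(x)-\bar q(x_i)}{x-x_i}.$$
The same identity holds for $q^*$, with left side $q^*(x)^2$. To see this, multiply $Q'(y)=2\,\mathrm{p.v.}\!\int\mu^*(dy')/(y-y')$ by $xy/(x+y)$, integrate against $\mu^*$, and symmetrize.

Define
$$\delta=\bar q-q^*,\qquad D(x)=\sqrt{1+b/x}\;\delta(x),\qquad \eta(x)=\frac xN\bar q'(x)-\mathrm E\{q(x)-q^*(x)\}^2 .$$
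Subtracting the two identities and using Eqn (B.2) gives
$$h(-x)D(x)+\frac1N\sum_i\frac{\delta(x_i)}{x-x_i}=\frac{\eta(x)}x. \tag{B.5}$$

The rational function $x\mapsto h(-x)$ is strictly increasing between its poles. It has one simple zero between consecutive distinct $x_i$, one beyond the largest, and no others. Call these zeros $z_1,z_2,\dots$, and put $z_0=0$. Partial fractions give
$$\frac1{xh(-x)}=\lambda\sum_{j\ge0}\frac{w_j}{x-z_j},\qquad w_j>0,\quad\sum_jw_j=1 .$$
Set $\eta(0)=0$. We claim that
$$D(x)=\lambda\sum_{j\ge0}w_j\frac{\eta(x)-\eta(z_j)}{x-z_j}. \tag{B.6}$$
By Eqn (B.5), the difference of the two sides is a rational function that vanishes at infinity. Its only possible poles are the $z_j$ with $j\ge1$. Both sides are bounded near those points, so the difference is zero.

We have $0\le x\bar q'\le1/4$ and $|x(x\bar q')'|\le1/4$, and also $1/(4N)\le\epsilon_N/8$. Eqn (B.4) therefore gives
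$$-\epsilon_N\le\eta\le\epsilon_N/8,\qquad |x\eta'(x)|\le17\epsilon_N/8 .$$
Use the first bound when $z_j<x/2$ and the second when $z_j\ge x/2$. Each divided difference in Eqn (B.6) is then at most $5\epsilon_N/x$ in absolute value. Hence $|\delta(x)|\le5\lambda\epsilon_N/\sqrt{x(x+b)}$. Taking $x=x_i$ completes the proof of Theorem 2. ∎

### B.4 Proof of Corollary 1

Let $\theta=1-b/(4\lambda)=(2N)^{-1}\sum_j(1-c_j)$. Eqn (4) can be written as
$$s_i\omega_i^*=(1-\theta)\frac{2c_i}{1+c_i}+\frac1{2N}\sum_j(1-c_j)\frac{(1+c_j)c_i}{c_i+c_j}.$$
The last fraction lies between $2c_i/(1+c_i)=s_i\omega_{b/4}(s_i)$ and $1$. The first term equals $s_i(r_i-s_i)/(2\lambda)$, which is at most $s_i\omega_\lambda(s_i)$. Thus
$$s_i\omega_{b/4}(s_i)\le s_i\omega_i^*\le s_i\omega_\lambda(s_i)+\theta .$$
Since $b<4\lambda$,
$$\frac{1-\theta}2\,\frac\lambda{x_j+\lambda}\le\frac b{2(x_j+b)}\le1-c_j\le\frac b{x_j+b}\le\frac{4\lambda}{x_j+\lambda}.$$
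Summing gives $(1-\theta)d/(4N)\le\theta\le2d/N$, and hence $b/4\le\lambda'$. This proves the two inequalities. The limits follow from them and the first bound of Theorem 2. ∎

## C Proof of Theorem 3

### C.1 The symmetry and the invariant measure

Let $S_+$ be the nonzero block of $S$. Split $A=(A^+,A^0)$, where $A^0$ consists of the last $k$ columns and has rank $k$. Define
$$C(A)=I_N+A^+S_+^{-1}(A^+)^T,\qquad U(A)=(A^0)^TA^0 ,$$
and let $V(A)$ be the lower right $k\times k$ block of $(S+A^TA)^{-1}$. A subscript $t$ denotes evaluation at $A_t$. Schur complements give
$$V^{-1}=(A^0)^TC^{-1}A^0,\qquad |S+A^TA|=|S_+|\,|C|/|V|,\qquad U^{-1}\preceq V\preceq\|C\|\,U^{-1}. \tag{C.1}$$
Given $A_t$, the matrix $2\beta V_t^{-1/2}U_{t+1}V_t^{-1/2}$ is standard Wishart with $N$ degrees of freedom.

Write $A^0=C^{1/2}OV^{-1/2}$, where $O$ has orthonormal columns. The polar Jacobian (Muirhead, 1982, Chapter 2) gives
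$$\Pi(dA)\propto|C|^{-(N-k)/2}e^{-\beta\operatorname{tr}\{A^+S_+(A^+)^T\}}dA^+\otimes dO\otimes d^*V. \tag{C.2}$$
Here $dO$ is uniform, and $d^*V=|V|^{-(k+1)/2}dV$ is the infinite measure invariant under congruence and inversion. Rescale $\Pi$ so that the first two factors are probability measures.

Under these two factors, $\|C\|$ has all moments. The weight $|C|^{-(N-k)/2}$ is nonincreasing in the length of each column of $A^+$. By Chebyshev's association inequality, the $i$th column has mean squared length at most its Gaussian value $\lambda/s_i$. Averaging over $O$ gives
$$\mathrm E\operatorname{tr}(UV-I)=\frac kN\,\mathrm E\operatorname{tr}(C-I)\le\frac{k\tau}N. \tag{C.3}$$

For $g\in GL_k$, put $A\cdot g=(A^+,A^0g)$, so that $V(A\cdot g)=g^{-1}V(A)g^{-T}$. This action preserves $\Pi$. By Eqn (1), the action on paths
$$(A_0,A_1,A_2,\dots)\mapsto(A_0\cdot g,\ A_1\cdot g^{-T},\ A_2\cdot g,\dots)$$
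preserves the $\sigma$-finite path measure $\mathbb P_\Pi$ with initial measure $\Pi$. Call a function of the path *invariant* if this action leaves it unchanged.

In terms of $v=v(V)$, the radial density of $d^*V$ is proportional to $\prod_{i<j}2\sinh\{(v_i-v_j)/2\}\le e^{\langle\rho,v\rangle}$. We can therefore define a probability density with respect to $d^*V$ by
$$\chi(V)\propto e^{-\langle\rho,v\rangle}\prod_j(1+v_j^2)^{-1}.$$
Let $\mathbb P_*=\chi(V_0)\mathbb P_\Pi$, a probability measure with expectation $\mathrm E_*$.

**Claim 2.** *On invariant events, the time shift preserves $\mathbb P_*$ and is mixing. Also, $\mathrm E_*F(A_0,A_1)=\mathrm E_*F(A_1,A_0)$ for invariant $F\ge0$.*

**Proof of Claim 2.** We use the mass transport argument for unimodular groups (Benjamini et al., 1999). Normalize Haar measure on $GL_k$ so that $\int\chi(g^{-1}Vg^{-T})dg=1$ for all $V$. This measure is preserved by inversion and transposition.

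Let $F\ge0$ be invariant. Insert the corresponding integral for $V_1$ into $\int F\chi(V_0)d\mathbb P_\Pi$, and act on the path by $g^{-1}$. Integrating over $g$ gives
$$\int F\chi(V_0)\,d\mathbb P_\Pi=\int F\chi(V_1)\,d\mathbb P_\Pi .$$
Shift invariance and reversibility of $\mathbb P_\Pi$ now give stationarity and the stated symmetry.

The orbits $(A_t^+,\operatorname{span}A_t^0)$ form a Markov chain with an invariant probability and mutually equivalent transition probabilities. By Doob's theorem, such a chain converges in total variation from every state. Given $A_0,\dots,A_t$, the expectation of an invariant function of $(A_t,A_{t+1},\dots)$ depends only on the orbit of $A_t$. Mixing follows. ∎

### C.2 Proof of parts 1 and 2

The operator $P$ is a self-adjoint contraction on $L^2(\Pi)$. If $P^2f=f$, then $\iint\{f(A)-f(B)\}^2\Pi(dA)P^2(A,dB)=0$. The kernel is positive, so $f$ is constant, and $\Pi$ is infinite, so $f=0$. The spectral theorem gives $P^tf\to0$ in $L^2(\Pi)$ for every $f\in L^2(\Pi)$.

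If $f$ is the $\Pi$-density of $A_1$, that of $A_t$ is $P^{t-1}f$. Approximate $f$ in $L^1$ by functions in $L^1\cap L^2$. It follows that $\Pr(A_t\in E)\to0$ whenever $\Pi(E)<\infty$. By Eqn (C.2), $V_t$ leaves every compact set in probability, and hence so does $\Omega_t$.

Eqn (C.1) gives $\|V_{t+1}\|\ge\|V_t^{-1}\|/\|V_t^{-1/2}U_{t+1}V_t^{-1/2}\|$, and the denominator has a fixed law. So $\operatorname{tr}V_t+\operatorname{tr}V_{t+1}\to\infty$ in probability. The Cesàro averages of these nonnegative variables do the same. This proves part 1.

For part 2, work under $\mathbb P_*$. The singular values of
$$V_{t+1}^{1/2}V_t^{1/2}=\big(V_{t+1}^{1/2}U_{t+1}^{1/2}\big)\big(U_{t+1}^{-1/2}V_t^{1/2}\big)$$
are invariant. Their logarithms are integrable, by Eqn (C.1) and the Wishart property. The log singular values of $V_t^{-1/2}V_{t+2}^{1/2}$ are then integrable too.

Apply Kingman's subadditive ergodic theorem to the invariant array $\log\|\wedge^j(V_s^{-1/2}V_t^{1/2})\|$, with $s$ and $t$ of equal parity. It gives a deterministic almost sure limit $\gamma$ for $t^{-1}v(V_t)$. By Claim 2, the limit is the same along even and odd times. Stationarity and integrability also give $v(V_{t+1})=v(V_t^{-1})+o(t)$, so $\gamma_j=-\gamma_{k+1-j}$. In particular, $\gamma_1\ge0$.

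The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence
$$\|V_t\|\le\|\Omega_t\|\le\|V_t\|+\|S_+^{-1}\|,\qquad \|V_t^{-1}\|\le\|\Omega_t^{-1}\|\le\|C_t\|\big(\|V_t^{-1}\|+\|S\|\big).$$
Since $\log\|C_t\|=o(t)$, the remaining limits follow. They hold for Lebesgue-almost every initial noise matrix, because $\chi>0$. They then hold for every $\Omega_0$, because $A_1$ has a density.

### C.3 A likelihood-ratio inequality

The transition density of $P$ with respect to $\Pi$ is symmetric:
$$\kappa(A,B)\propto|S+A^TA|^{N/2}|S+B^TB|^{N/2}e^{-\beta\|BA^T\|_F^2}.$$
The following claim is a pathwise form of the comparison between entropy, speed and volume growth (Guivarc'h, 1980). It supplies both bounds in part 3.

**Claim 3.** *Suppose $R_u>0$ and $\int R_u(A,B)\kappa(A,B)\Pi(dA)=1$ for all $B$ and $u$. Then, $\mathbb P_*$-almost surely,*
$$\limsup_{t\to\infty}\frac1t\sum_{u<t}\log R_u(A_u,A_{u+1})\le\langle\rho,\gamma\rangle .$$

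**Proof of Claim 3.** Integrating $A_0,A_1,\dots,A_t$ in that order shows that
$$\frac{\chi(V_t)}{\chi(V_0)}\prod_{u<t}R_u(A_u,A_{u+1})$$
has mean $1$. By Markov's inequality and Borel–Cantelli, it is eventually at most $t^2$. Part 2 gives $-\log\chi(V_t)=t\langle\rho,\gamma\rangle+o(t)$. ∎

### C.4 The lower bound in part 3

Note that $|\rho|^2=k(k^2-1)/12$. Let $\Theta$ be diagonal with entries $\theta_j=-\rho_j/N_*$. For a state $B$, take the QR decomposition $C(B)^{-1/2}B^0=QK$, with $K$ upper triangular and $K_{jj}>0$. Then $K^TK=V(B)^{-1}$. Put
$$D=C(B)^{1/2}Q\Theta K,\qquad \tilde B=(B^+,B^0+D)=B\cdot(I+K^{-1}\Theta K).$$
The ratio $R=\kappa(A,\tilde B)/\kappa(A,B)$ satisfies the hypothesis of Claim 3, and
$$\log R=N\log|I+\Theta|+J-\beta\|D(A^0)^T\|_F^2,\qquad J=-2\beta\langle BA^T,D(A^0)^T\rangle . \tag{C.4}$$
We estimate the three terms.

*First term.* The $\theta_j$ are symmetric about zero. Since $N_*\ge N+3k$, we have $\theta_j^2\le k/N_*$ and $N/(1-\theta_j^2)\le N_*$. Thus
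$$N\log|I+\Theta|=\frac N2\sum_j\log(1-\theta_j^2)\ge-\frac{|\rho|^2}{2N_*}.$$

*Third term.* Bounding one factor in operator norm gives $\beta\|D(A^0)^T\|_F^2\le F(A,B)$, where
$$F(A,B)=\frac{\lambda_{\max}\{2\beta V(B)^{-1}U(A)\}}{2N_*^2}\Big[|\rho|^2+\rho_1^2\operatorname{tr}\{U(B)V(B)-I\}\Big].$$
This function is invariant, so Claim 2 lets us compute its mean with $(A,B)=(A_1,A_0)$. The numerator is then the largest eigenvalue of a standard Wishart matrix independent of $A_0$.

Its mean is at most $(\sqrt N+\sqrt k)^2+1$. Indeed, the norm of a standard Gaussian $N\times k$ matrix has mean at most $\sqrt N+\sqrt k$ (Davidson and Szarek, 2001) and variance at most $1$. Eqn (C.3) and $k\rho_1^2\le3|\rho|^2$ now give $\mathrm E_*F\le|\rho|^2/(2N_*)$. The time averages of $F$ converge to this mean by the ergodic theorem.

*Second term.* Given $A$ and $B^+$, the matrix $B^0$ has the nondegenerate Gaussian density proportional to $e^{-\beta\|BA^T\|_F^2}$. The map $B^0\mapsto B^0+wD$ replaces $K$ by $(I+w\Theta)K$.

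In QR coordinates, Lebesgue measure is proportional to $\prod_jK_{jj}^{N-j}\,dK\,dQ$ (Muirhead, 1982, Chapter 2). Row $j$ of $K$ has $k-j+1$ entries. So this map has the constant Jacobian $\prod_j(1+w\theta_j)^{N+2\rho_j}$. Differentiating the change-of-variables identity at $w=0$ gives
$$\mathrm E(J\mid A)=-\sum_j\theta_j(N+2\rho_j)=\frac{2|\rho|^2}{N_*}.$$
Moreover, $J^2\le4\beta\|BA^T\|_F^2F(A,B)$. This bound is invariant and integrable, because $2\beta\|BA^T\|_F^2$ is dominated by a $\chi^2_{Np}$ variable and $F$ has all moments. The strong law for martingale differences with bounded second moments shows that the time averages of $J$ converge to $2|\rho|^2/N_*$.

Substituting the three estimates into Eqn (C.4) and applying Claim 3 gives
$$\langle\rho,\gamma\rangle\ge\Big(2-\frac12-\frac12\Big)\frac{|\rho|^2}{N_*}=\frac{|\rho|^2}{N_*}.$$
Also $\langle\rho,\gamma\rangle\le\gamma_1\sum_j|\rho_j|\le\gamma_1k^2/4$. For $k\ge2$, this gives $\gamma_1\ge(k^2-1)/(3kN_*)\ge k/(4N_*)$.

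### C.5 The upper bound in part 3, and part 4

We compare forward and backward increments, following the idea of Lyons and Zheng (1988).

For $V\succ0$, let $\ell_j(V)=\log(|V_{[j]}|/|V_{[j-1]}|)$, where $V_{[j]}$ is the leading $j\times j$ block. If $L$ is lower triangular, then $\ell(LWL^T)=\ell(LL^T)+\ell(W)$.

Put $N'=N-(k-1)/2$. For a standard Wishart matrix $W$, Bartlett's decomposition shows that the $\ell_j(W)$ are independent and distributed as $\log\chi^2_{N'+\rho_j}$. Applied in reverse coordinate order, it shows that the $\ell_j(W^{-1})$ are independent and distributed as $-\log\chi^2_{N'-\rho_j}$.

With $\sigma_u=(-1)^u$, define
$$\xi_u=\ell(U_{u+1}^{\sigma_u})-\ell(V_u^{\sigma_u}),\qquad \xi_u'=\ell(U_u^{-\sigma_u})-\ell(V_{u+1}^{-\sigma_u}),\qquad w_u=\ell(V_u^{\sigma_u})+\ell(U_u^{-\sigma_u}).$$
Then $\xi_u-\xi_u'=w_{u+1}-w_u$. The $\xi_u$ are independent, with the laws of $\ell\{(W/2\beta)^{\sigma_u}\}$. Their averages therefore converge to $\gamma^0$.

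Under $\mathbb P_*$, the law of $V_t$ is invariant under orthogonal conjugation. So $V_t$ has a Haar-distributed eigenvector matrix $O$. By Cauchy–Binet,
$$|O_{[j]}|^2\,e^{v_1+\dots+v_j}\le|(V_t)_{[j]}|\le e^{v_1+\dots+v_j}.$$
Hence $\ell(V_t)-v(V_t)$ is bounded in probability. Schur complements are monotone, so Eqn (C.1) gives $|\ell_j(U_t^{-1})-\ell_j(V_t)|\le\log\|C_t\|$. Along even $t$, it follows that $w_t/t\to2\gamma$ and
$$\frac1t\sum_{u<t}\xi_u'\longrightarrow\gamma^0-2\gamma\quad\text{in probability}. \tag{C.5}$$

Define the even function
$$\Phi(z)=\log\Gamma\Big(\frac{N'+z}2\Big)+\log\Gamma\Big(\frac{N'-z}2\Big),\qquad |z|<N' ,$$
for which $\Phi'(\rho_j)=\gamma_j^0$. Take a vector $z$ with all $|z_j|<N'$, and put $\alpha=-(z+\rho)/2$.

Regard $\xi_u'$ as a function of $(A,B)=(A_u,A_{u+1})$. Under $\kappa(A,B)\Pi(dA)=P(B,dA)$, it has the law of $\ell\{(W/2\beta)^{-\sigma_u}\}$, whatever $B$ is. Thus $R_u=e^{\langle\alpha,\xi_u'\rangle}/Z_u$ satisfies the hypothesis of Claim 3, with constants $Z_u$ depending only on the parity of $u$. The chi-square moment formula gives
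$$\log(Z_0Z_1)=\sum_j\{\Phi(z_j)-\Phi(\rho_j)\}.$$
Claim 3 and Eqn (C.5) yield $\langle\alpha,\gamma^0-2\gamma\rangle-\frac12\log(Z_0Z_1)\le\langle\rho,\gamma\rangle$. Equivalently,
$$2\langle z,\gamma-\gamma^0\rangle\le\sum_j\big\{\Phi(z_j)-\Phi(\rho_j)-\Phi'(\rho_j)(z_j-\rho_j)\big\}. \tag{C.6}$$
The choice $z=\rho$ is allowed because $N\ge k$, and it proves the upper bound in part 3.

In the regime of part 4, $N\gamma^0\to\rho$ and $N_*/N\to1$. Part 3 then gives $N\langle\rho,\gamma^0-\gamma\rangle\to0$. For large $N$, we also have $\Phi''\le2/N$ on $[-k,k]$.

Fix $0<a\le1/2$. In Eqn (C.6), let $z$ equal $\rho$ except for a change of $\pm a$ in coordinate $j$. We obtain
$$2a\,|\gamma_j-\gamma_j^0|\le2\langle\rho,\gamma^0-\gamma\rangle+a^2/N .$$
Hence $\limsup N|\gamma_j-\gamma_j^0|\le a/2$. Letting $a\downarrow0$ proves part 4. ∎

## References

Benjamini, I., Lyons, R., Peres, Y., and Schramm, O. (1999). Group-invariant percolation on graphs. *Geom. Funct. Anal.*, 9:29–66.

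Chekhov, L. and Palamarchuk, K. (1998). Two-logarithm matrix model with an external field. arXiv:hep-th/9811200.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Del Moral, P., Nasri, B., and Rémillard, B. (2026). Fluctuations and long-time stability of multivariate ensemble Kalman filters. arXiv:2601.17392.

Dyson, F. J. (1953). The dynamics of a disordered linear chain. *Phys. Rev.*, 92:1331–1338.

Forrester, P. J. (2021). Dyson's disordered linear chain from a random matrix theory viewpoint. arXiv:2101.02339.

Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Arch. Math.*, 69:515–522.

Grabsch, A. and Texier, C. (2016). Topological phase transitions in the 1D multichannel Dirac equation with random mass and a random matrix model. arXiv:1506.05322.

Guivarc'h, Y. (1980). Sur la loi des grands nombres et le rayon spectral d'une marche aléatoire. *Astérisque*, 74:47–98.

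Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.*, 91:151–204.

Kołodziejek, B. and Piliszek, A. (2018). Independence characterization for Wishart and Kummer random matrices. arXiv:1706.09718.

Kuismin, M., Kemppainen, J., and Sillanpää, M. (2017). Precision matrix estimation with ROPE. *J. Comput. Graph. Statist.*, 26:682–694.

Li, Y., Liu, X., and Liu, F. (2018). AdaPtive noisy data augmentation for regularized estimation of undirected graphical models. arXiv:1810.04851.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271.

Morisset, L., Hardy, A., and Durmus, A. (2025). Non-asymptotic analysis of data augmentation for precision matrix estimation. arXiv:2510.02119.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

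Newman, C. M. (1986). The distribution of Lyapunov exponents: exact results for random matrices. *Commun. Math. Phys.*, 103:121–126.

Turgeman, R. and Tirer, T. (2026). Model collapse is avoidable even as real data vanishes: a sharp criterion for iterative Gaussian estimation. arXiv:2611.00259.

van Wieringen, W. N. and Peeters, C. F. W. (2016). Ridge estimation of inverse covariance matrices from high-dimensional data. *Comput. Statist. Data Anal.*, 103:284–303.
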